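\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\QED}{\hfill$\Box$}
\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dez}{\mathcal{D}}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE\bf Maximum-Hands-Off Control and Its $L^1$/$L^2$ Regularization:
Sharp Convergence Exponents for Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study how fast the $L^1$/$L^2$-optimal control approaches the maximum-hands-off control as the $L^2$ weight $r$ tends to zero. We consider normal problems for linear time-invariant plants of order $n$, with a fixed initial state. The standard estimate of the $L^1$ error is $O(r^{1/k})$, where $k\le n$ is the highest order of contact between the switching function and its thresholds. We first prove that for almost every plant the error is $O(r^{1/3})$ at every normal initial state, however large $k$ is. The same holds for every single-input plant with real poles. We then give lower bounds. For almost every plant with $n\ge6$, the exponent $1/3$ is attained at some initial state. Over all plants of order $n\ge3$, with any number of inputs, the worst exponent is exactly $1/n$ for odd $n$ and $1/(n-1)$ for even $n$. Finally, we use a delay equation to construct single-input plants of growing order whose exponents tend to zero.
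\end{abstract}

\section{Introduction}

A control that is exactly zero over most of the horizon allows an engine to be shut down or a communication channel to be released. Nagahara, Quevedo and Ne\v{s}i\'{c} \cite{NQN13,NQN16} called the sparsest control that steers the state to the origin the \emph{maximum-hands-off control}. They proved that, under a normality assumption, it coincides with the $L^1$-optimal control. This control $u^*$ jumps between $0$ and $\pm1$. To remove the jumps, they added an $L^2$ term with weight $r$ to the cost. Their limiting property says that the resulting \emph{$L^1$/$L^2$-optimal control} $u_r$ tends to $u^*$ as $r\to0$.

Both statements are qualitative. A designer also needs to know how fast $u_r$ converges, and how close a nearly sparsest control must be to the sparsest one. Simulations show that $u_r$ can be considerably less sparse than $u^*$ \cite{CLOT}.

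There is an established way to answer such questions. If the switching function meets its thresholds with order at most $k$, then the cost grows at least like $\|u-u^*\|^{k+1}$ in the $L^1$ norm, and the regularization error is $O(r^{1/k})$. See \cite{Fel} for simple zeros, \cite{WW,vD} for the formulation by a measure condition, \cite{Sey,PSV,DV} for zeros of higher order, and \cite{TW} for the switching times of sparse controls. For a linear plant of order $n$ one has $k\le n$, so this method guarantees $O(r^{1/n})$. If the terminal constraint is replaced by its multiplier term in the cost, a switch of order $k$ does produce an error of order $r^{1/k}$.

We show that the terminal constraint changes the answer. For linear time-invariant plants and normal initial states, we prove the following.
\begin{itemize}
\item For almost every plant, and for every single-input plant with real poles, the cost grows at least like $\|u-u^*\|^4$ and $\|u_r-u^*\|=O(r^{1/3})$. This holds for \emph{every} horizon and \emph{every} normal initial state, including the most degenerate ones (Theorem~\ref{thm:cube}).
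\item The exponent $1/3$ cannot be improved for any controllable single-input plant of order $n\ge6$, nor for almost any multi-input plant of such an order (Theorem~\ref{thm:sharp}).
\item For every plant, contacts of even order do not lower the exponent (Theorem~\ref{thm:odd}). The worst exponent over all plants of order $n\ge3$ is exactly $1/\kappa_n$, where $\kappa_n$ is the largest odd integer not exceeding $n$. It is attained with $n$ inputs (Theorem~\ref{thm:multi}).
\item The exceptional plants cannot be dropped even for one input. For each odd $\kappa\ge3$, there is a stable single-input plant of order $\kappa^2+\kappa+2$ whose exponent on long horizons is at most $1/\kappa$ (Theorem~\ref{thm:single}).
\end{itemize}
Each lower bound also holds for the loss of hands-off time. The constants depend on the initial state, and Proposition~\ref{prop:uniform} shows that they must.

The exponent $1/3$ has a simple cause. Smoothing a jump over a width $w$ creates a first moment of size $w^2$ with a fixed sign. To restore the terminal state, one has to move other switching times by about $w^2$. If these are simple switches, this costs $w^4$, against a gain of $rw$ in the $L^2$ term. The main work is to decide whether degenerate contacts can instead repair one another at a lower cost. We prove that for almost every plant they never can, and we construct plants in which they do.

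Section~\ref{sec:prelim} collects three tools, and Section~\ref{sec:problems} states the control problems. Section~\ref{sec:L1} recalls what we need about $L^1$-optimal control. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Fix a horizon $T>0$ and weights $\lambda_1,\dots,\lambda_m>0$. We regard a signal with $m$ components as one scalar function on
\[
 \Omega\eq\{1,\dots,m\}\times[0,T].
\]
The measure $\mu$ on $\Omega$ equals $\lambda_i\,dt$ on the $i$-th copy of $[0,T]$. Integrals without a differential are taken with respect to $\mu$, and $\|u\|\eq\int_\Omega|u|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The first tool is elementary. If $0\le f\le2$ and $M=\int f\,dt$, then at most half of the mass of $f$ lies within distance $M/8$ of a given point $t_0$. Hence
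\begin{equation}
 \int|t-t_0|^kf(t)\,dt\ \ge\ \frac{M^{k+1}}{2\cdot8^k}.
 \label{eq:mass}
\end{equation}

The second tool is interpolation. A $d$-dimensional space of smooth functions is a \emph{Chebyshev space} on an interval if each nonzero member has at most $d-1$ zeros there, counted with multiplicity. In such a space, every Hermite interpolation problem with at most $d$ conditions is solvable. The solutions of a homogeneous linear differential equation with constant coefficients form a Chebyshev space on every sufficiently short interval. If all characteristic roots are real, they do so on $\R$. Both facts follow from Rolle's theorem; see \cite{KS} for background.

The third tool is a form of Sard's theorem.

\begin{lem}
\label{lem:sard}
Let $X\subset\R^d\times\R^l$ be the common zero set of finitely many real-analytic functions. For almost every $a\in\R^d$ the following holds. For every $(a,y)\in X$ and every $\dot a\in\R^d$, there is a smooth curve in $X$ through $(a,y)$ whose velocity there has first component $\dot a$.
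\end{lem}

{\bf Proof.}
The set $X$ is a countable union of analytic submanifolds \cite[Sec.~2]{BM}. By Sard's theorem, almost every $a$ is a regular value of the projection of each of them to $\R^d$.
\QED

\section{Optimal Control Problems}
\label{sec:problems}

Our plant is
\[
 \frac{dx}{dt}=Ax+\sum_{i=1}^m b_iu_i,\qquad x(t)\in\R^n,\quad B\eq[b_1,\dots,b_m].
\]
A control is \emph{admissible} if $|u|\le1$ on $\Omega$ and it steers $x(0)=x_0$ to $x(T)=0$. Put
\[
 F\eq-A,\qquad \beta_i\eq b_i/\lambda_i,\qquad h(i,t)=h_i(t)\eq e^{Ft}\beta_i .
\]
Then the set of admissible controls is
\[
 \U=\Bigl\{u:\ |u|\le1,\ \int_\Omega hu=-x_0\Bigr\}.
\]
We write $T^*(x_0)$ for the infimum of the horizons for which $\U$ is nonempty. The three costs are
\[
 J_0(u)\eq\mu\{u\ne0\},\qquad J_1(u)\eq\|u\|,\qquad J_2(u)\eq\frac12\int_\Omega u^2 .
\]
In \cite{NQN13}, $J_0$ is defined by the closure of $\{u\ne0\}$. Our results hold with either definition.

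\begin{problem}[Maximum-Hands-Off Control]
\label{prob:L0}
Minimize $J_0$ over $\U$.
\end{problem}

\begin{problem}[$L^1$-Optimal Control]
\label{prob:L1}
Minimize $J_1$ over $\U$.
\end{problem}

\begin{problem}[$L^1$/$L^2$-Optimal Control]
\label{prob:L12}
Given $r>0$, minimize $J_1+rJ_2$ over $\U$.
\end{problem}

Problem~\ref{prob:L12} is that of \cite{NQN13} with the weights $r_i=r\lambda_i$. If $\U$ is nonempty, it has a unique solution $u_r$, by weak compactness and strict convexity.

\section{Review of $L^1$-Optimal Control}
\label{sec:L1}

For $p\in\R^n$, put $\varphi=p^\top h$. Its components $\varphi_i$ are analytic on $\R$. A point $\omega=(i,t)\in\Omega$ is a \emph{contact} if $|\varphi(\omega)|=1$. Let $\dez$ be the dead-zone function, which is $0$ on $[-1,1]$ and is the sign of its argument elsewhere.

\begin{defn}[Normality]
The initial state $x_0$ is \emph{normal} if there is $\varphi=p^\top h$ with finitely many contacts such that $u^*\eq\dez(\varphi)$ is admissible. We call such a $\varphi$ a \emph{switching function}.
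\end{defn}

This is the normality of \cite{NQN13} for linear plants, where a countable set of contacts is finite by analyticity. Every $\varphi$ with finitely many contacts is a switching function for the normal state
\begin{equation}
 x_0=-\int_\Omega h\,\dez(\varphi).
 \label{eq:x0}
\end{equation}
The next fact is standard; compare \cite{NQN16,IN}.

\begin{lem}
\label{lem:normal}
Let $A$ be nonsingular. Then every $\varphi=p^\top h$ has finitely many contacts, and every $x_0$ with $T^*(x_0)<T$ is normal.
\end{lem}

{\bf Proof.}
If $\varphi_i$ is constant, then $p^\top F^\nu\beta_i=0$ for all $\nu\ge1$. The Cayley--Hamilton theorem gives $p^\top\beta_i=0$, so $\varphi_i\equiv0$. The first claim now follows from analyticity.

Let $R_T\eq\{\int_\Omega hu:|u|\le1\}$. If $-x_0\in R_{T'}$ with $T'<T$, then $R_T$ contains $-x_0+e^{FT'}R_{T-T'}$. This is a neighborhood of $-x_0$ in the controllable subspace. Hence the convex function $y\mapsto\min\{J_1(u):|u|\le1,\ \int hu=y\}$ has a subgradient $p$ at $-x_0$. An $L^1$-optimal control then minimizes $\int(|u|-\varphi u)$ subject only to $|u|\le1$. It therefore equals $\dez(\varphi)$ almost everywhere.
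\QED

From now on, $x_0$ is normal, $\varphi$ is a switching function, and $V\eq J_1(u^*)$. For $u\in\U$, put
\[
 v\eq u-u^*,\qquad g\eq(|u|-\varphi u)-(|u^*|-\varphi u^*).
\]
Since $\int hv=0$, and by inspection of the cases $|\varphi|<1$ and $|\varphi|>1$, we have
\begin{equation}
 G(u)\eq J_1(u)-V=\int_\Omega g,\qquad g\ge\bigl||\varphi|-1\bigr|\,|v| .
 \label{eq:gap}
\end{equation}
Thus $u^*$ is the unique solution of Problem~\ref{prob:L1}. Since $J_0\ge J_1$ with equality at $u^*$, it is also the unique solution of Problem~\ref{prob:L0}. This is the equivalence theorem of \cite{NQN13} in our setting.

A contact $\omega=(i,t_\omega)$ has a sign $s_\omega\eq\varphi(\omega)$. Its \emph{order} $k_\omega$ is the multiplicity of $t_\omega$ as a zero of $\varphi_i-s_\omega$. We have $k_\omega\le n$, because $\varphi_i'$ is a nonzero solution of a linear differential equation of order $n$. A contact of odd order with $0<t_\omega<T$ is called a \emph{switch}. At a switch, $u^*$ jumps between $0$ and $s_\omega$.

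The following two properties express our upper and lower bounds.

\begin{defn}[Rates]
\label{def:rates}
A normal state $x_0$ is \emph{$\kappa$-stable} if, for some $C$,
\begin{align}
 \|u-u^*\|^{\kappa+1}&\le C\bigl(J_1(u)-V\bigr)\quad\text{for all }u\in\U,\label{eq:growth}\\
 \|u_r-u^*\|&\le Cr^{1/\kappa}\quad\text{for all }r>0.\label{eq:rate}
\end{align}
It is \emph{$\kappa$-slow} if, for some $c$ and $C$, both of the following hold.
\begin{enumerate}
\item[(a)] For all small $r>0$, we have $\|u_r-u^*\|\ge cr^{1/\kappa}$ and $J_0(u_r)-V\ge cr^{1/\kappa}$.
\item[(b)] For all small $w>0$, there is a piecewise constant $u\in\U$ with values in $\{0,\pm1\}$ such that $\|u-u^*\|\ge cw$ and $J_0(u)-V\le Cw^{\kappa+1}$.
\end{enumerate}
\end{defn}

Inequality \eqref{eq:growth} implies the same inequality with $J_0$ in place of $J_1$. It also implies \eqref{eq:rate}, because the optimality of $u_r$ gives
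\[
 G(u_r)\le r\bigl(J_2(u^*)-J_2(u_r)\bigr)\le r\|u_r-u^*\|.
\]
If a state is both $\kappa$-stable and $\kappa$-slow, none of these exponents can be improved.

\section{Upper Bounds for $L^1$/$L^2$-Optimal Control}
\label{sec:upper}

For a contact $\omega=(i,t_\omega)$, let $I_\omega$ be the set of $(i,t)\in\Omega$ with $|t-t_\omega|<\delta$. We take $\delta$ so small that these sets are disjoint and that, on $I_\omega$,
\[
 s_\omega\varphi>0,\qquad|s_\omega-\varphi|\ge c|t-t_\omega|^{k_\omega}.
\]
On $I_\omega$, let $\sigma$ be the sign of $s_\omega-\varphi$. Put $M_\omega\eq\int_{I_\omega}|v|$.

Part (a) of the next lemma is the standard estimate used in \cite{Fel,WW,vD}. Part (b) brings in the terminal constraint.

\begin{lem}
\label{lem:local}
Fix $\psi=q^\top h$ and a sufficiently small $\delta$. There is $C$ such that every $u\in\U$ satisfies the following, with $G=G(u)$.
\begin{enumerate}
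\item[(a)] $\int_{\Omega\setminus\bigcup I_\omega}|v|\le CG$, and $M_\omega^{k_\omega+1}\le CG$ for each contact $\omega$.
\item[(b)] $\sum_\omega\int_{I_\omega}\sigma\psi\,|v|\le CG$.
\end{enumerate}
\end{lem}

{\bf Proof.}
Part (a) follows from \eqref{eq:gap} and \eqref{eq:mass}.

For (b), we show that $\bigl|v-\sigma|v|\bigr|\le2g$ almost everywhere on $I_\omega$. Write $s=s_\omega$. Where $s\varphi>1$, we have $u^*=s$ and $\sigma=-s$, so $v=\sigma|v|$. Where $0<s\varphi<1$, we have $u^*=0$ and $\sigma=s$, so $v=\sigma|v|$ unless $su<0$. In that remaining case, $g=|u|-\varphi u\ge|v|$. This proves the inequality. Now (b) follows from $\int_\Omega\psi v=0$ and the first estimate in (a).
\QED

We first apply the lemma with a time shift of $\varphi$ itself.

\begin{thm}[Every plant]
\label{thm:odd}
Let $x_0$ be normal. Let $\kappa$ be the largest odd order of a contact of its switching function, with $\kappa=1$ if there is none. Then $x_0$ is $\kappa$-stable. In particular, it is $\kappa_n$-stable, where $\kappa_n$ is the largest odd integer not exceeding $n$.
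\end{thm}

{\bf Proof.}
Take
\[
 \psi_i(t)=\varphi_i(t)-\varphi_i(t+\tau)=p^\top(I-e^{F\tau})h_i(t).
\]
At a contact $\omega=(i,t_\omega)$ of even order, $s_\omega-\varphi_i$ has constant sign $\sigma$ on a punctured neighborhood of $t_\omega$ in $\R$. For small $\tau>0$, the number $\psi(\omega)=s_\omega-\varphi_i(t_\omega+\tau)$ has this sign. Fix such a $\tau$, and decrease $\delta$ until $\sigma\psi\ge c$ almost everywhere on each $I_\omega$ with $k_\omega$ even. Since $G$ is bounded on $\U$, Lemma~\ref{lem:local} gives
\[
 c\sum_{k_\omega\text{ even}}M_\omega\le C\sum_{k_\omega\text{ odd}}M_\omega+CG\le CG^{1/(\kappa+1)} .
\]
Together with Lemma~\ref{lem:local}(a), this yields $\|v\|\le CG^{1/(\kappa+1)}$. Finally, $\kappa\le\kappa_n$ and $\|v\|$ is bounded, so \eqref{eq:growth} also holds with $\kappa_n$.
\QED

Our main upper bound removes the dependence on the odd orders as well.

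\begin{thm}[Cube-root rate]
\label{thm:cube}
Fix $n$, $m$ and the weights $\lambda_i$. There is a Lebesgue null set $\mathcal N$ of pairs $(A,B)$ with the following property. Assume that
\begin{enumerate}
\item[(i)] $(A,B)\notin\mathcal N$, or
\item[(ii)] $m=1$ and all eigenvalues of $A$ are real.
\end{enumerate}
Then for every $T>0$, every normal initial state is $3$-stable. In case (i), this includes every $x_0$ with $T^*(x_0)<T$.
\end{thm}

The proof uses the following condition on $\varphi$:
\begin{equation}
 \begin{gathered}
 \text{the vectors $h(\omega)$ with $k_\omega\ge2$, together with}\\
 \text{the vectors $Fh(\omega)$ with $k_\omega\ge3$, are linearly independent.}
 \end{gathered}
 \label{eq:indep}
\end{equation}

\begin{lem}
\label{lem:indep}
If a switching function for $x_0$ satisfies \eqref{eq:indep}, then $x_0$ is $3$-stable.
\end{lem}

{\bf Proof.}
Note that $h'=Fh$. By \eqref{eq:indep}, we can prescribe the values of $\psi=q^\top h$ at the contacts of order at least two, and the values of $\psi'$ at those of order at least three.

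At a contact of even order, we set $\psi(\omega)$ equal to the constant sign $\sigma$. At a contact of odd order $k_\omega\ge3$, we have $\sigma=\pm\operatorname{sign}(t-t_\omega)$. There we set $\psi(\omega)=0$ and $\psi'(\omega)=\pm1$, with the same sign. For small $\delta$, we get $\sigma\psi\ge1/2$ in the first case and $\sigma\psi\ge|t-t_\omega|/2$ in the second, almost everywhere on $I_\omega$. Lemma~\ref{lem:local} and \eqref{eq:mass} now give
\[
 c\sum_{k_\omega\text{ even}}M_\omega+c\sum_{k_\omega\ge3\text{ odd}}M_\omega^2
 \le C\sum_{k_\omega=1}M_\omega+CG\le CG^{1/2}.
\]
Hence $\|v\|\le CG^{1/4}$.
\QED

We must now verify \eqref{eq:indep} for all $p$ and $T$ at once. The idea is that, for almost every plant, a linear relation among the vectors in \eqref{eq:indep} can be differentiated with respect to the eigenvalues to give another relation.

\begin{prop}[Generic independence]
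\label{prop:generic}
For almost every $(A,B)$, the matrix $A$ is nonsingular and \eqref{eq:indep} holds for all $p\in\R^n$ and all $T>0$.
\end{prop}

{\bf Proof.}
\emph{Step 1: the null set.}
A \emph{type} consists of an integer $N\ge1$, indices $i_1,\dots,i_N\in\{1,\dots,m\}$, signs $s_1,\dots,s_N$, a subset $S\subset\{1,\dots,N\}$, and an integer $1\le d\le n$. For each type, let $X$ be the set of all $(F,\beta_1,\dots,\beta_m;\,p,t_1,\dots,t_N)$ such that
\begin{equation}
 \begin{gathered}
 \varphi_{i_j}(t_j)=s_j,\quad\varphi_{i_j}'(t_j)=0\quad(1\le j\le N),\qquad
 \varphi_{i_j}''(t_j)=0\quad(j\in S),\\
 \operatorname{rank}\bigl[p,F^\top p,\dots,(F^\top)^{n-1}p\bigr]\le d .
 \end{gathered}
 \label{eq:X}
\end{equation}
The rank condition is the vanishing of certain minors, so $X$ is an analytic set. There are countably many types. Hence, for almost every $(F,\beta_1,\dots,\beta_m)$, the conclusion of Lemma~\ref{lem:sard} holds for all types. After removing a further null set, we may assume that $F$ is nonsingular, that its eigenvalues $z_1,\dots,z_n$ are simple, and that each pair $(F,\beta_i)$ is controllable. Fix such a plant.

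\emph{Step 2: variations of the switching function.}
Fix $p$ and $T$. Let $(i_j,t_j)$, $1\le j\le N$, be the contacts of order at least two. Let $s_j$ be their signs, and let $S$ index those of order at least three. We may assume $N\ge1$, so that $p\ne0$.

Let $P_l$ be the spectral projection of $F$ for $z_l$. Call $z_l$ \emph{active} if $p^\top P_l\ne0$. The rank in \eqref{eq:X} equals the number of active eigenvalues. Let $d\ge1$ be this number, and label the active eigenvalues $z_1,\dots,z_d$. We have now specified a type and a point of its set $X$.

Consider any smooth curve in $X$ through this point. Near the point, the eigenvalues and projections vary smoothly, and the active eigenvalues stay active. By the rank condition, no others become active. Along the curve we therefore have
\begin{equation}
 \varphi_i(t)=\sum_{l=1}^d a_{il}e^{z_lt},\qquad a_{il}=p^\top P_l\beta_i\ne0 .
 \label{eq:modal}
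\end{equation}
Here $a_{il}\ne0$ because $P_l$ has rank one and $P_l\beta_i\ne0$ by controllability.

Let a dot denote the derivative along the curve at our point, with $t$ held fixed. Differentiating the first two equations of \eqref{eq:X} gives
\[
 \dot\varphi_{i_j}(t_j)=-\varphi'_{i_j}(t_j)\,\dot t_j=0\quad(1\le j\le N),\qquad
 \dot\varphi'_{i_j}(t_j)=-\varphi''_{i_j}(t_j)\,\dot t_j=0\quad(j\in S).
\]
Let $\mathcal E_i$ be the complex vector space of the functions
\[
 E(z)=\sum_{j:\,i_j=i}(c_j+c_j'z)e^{zt_j},\qquad\text{with }c_j'=0\text{ for }j\notin S .
\]
This space is invariant under $d/dz$. The coefficients are determined by $E$, since the $t_j$ in the sum are distinct. Define the functional $\Lambda_Ef\eq\sum_{j:\,i_j=i}\bigl(c_jf(t_j)+c_j'f'(t_j)\bigr)$. It sends the function $e^{zt}$ to $E(z)$ and the function $te^{zt}$ to $E'(z)$. We have shown that
\begin{equation}
 \Lambda_E\dot\varphi_i=0\quad\text{for all }E\in\mathcal E_i .
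 \label{eq:annih}
\end{equation}

\emph{Step 3: no nonzero $E\in\mathcal E_i$ vanishes at all active eigenvalues.}
Let $\mathcal K$ be the subspace of those $E\in\mathcal E_i$ that vanish at $z_1,\dots,z_d$. For $E\in\mathcal K$, equations \eqref{eq:modal} and \eqref{eq:annih} give
\[
 0=\sum_{l=1}^d\bigl(\dot a_{il}E(z_l)+a_{il}\dot z_lE'(z_l)\bigr)=\sum_{l=1}^da_{il}\dot z_lE'(z_l).
\]
By Lemma~\ref{lem:sard}, for each $\nu=0,\dots,d-1$ there is a curve with $\dot F=F^\nu$, and hence with $\dot z_l=z_l^\nu$. The resulting Vandermonde system shows that $E'(z_l)=0$ for $l=1,\dots,d$.

Thus the finite-dimensional space $\mathcal K$ is invariant under $d/dz$. If it were nonzero, it would contain an eigenfunction of $d/dz$. Such a function is a nonzero multiple of an exponential, and it cannot vanish at $z_1$. Hence $\mathcal K=\{0\}$.

\emph{Step 4: independence.}
A linear relation among the vectors in \eqref{eq:indep} has the form $\sum_iE_i(F)\beta_i=0$ with $E_i\in\mathcal E_i$. Take a curve with $\dot F=0$ and arbitrary $\dot\beta_1,\dots,\dot\beta_m$. Then \eqref{eq:annih} gives
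\[
 0=\sum_i\Lambda_{E_i}\dot\varphi_i
 =\dot p^\top\sum_iE_i(F)\beta_i+\sum_ip^\top E_i(F)\dot\beta_i
 =\sum_ip^\top E_i(F)\dot\beta_i .
\]
Therefore $p^\top E_i(F)=0$ for every $i$. Multiplying by $P_l$ shows that $E_i$ vanishes at each active eigenvalue. By Step 3, every $E_i$ is zero, so the relation is trivial.
\QED

\medskip
{\bf Proof of Theorem~\ref{thm:cube}.}
Case (i) follows from Proposition~\ref{prop:generic} and Lemmas~\ref{lem:indep} and \ref{lem:normal}.

In case (ii), the functions $q^\top h$ are the solutions of the differential equation given by the minimal polynomial of $\beta_1$ with respect to $F$. They form a Chebyshev space on $\R$, of some dimension $d$. If $\varphi$ has no contact, \eqref{eq:indep} is vacuous. Otherwise $\varphi$ is not constant, so $\varphi'$ is a nonzero member of this space and $\sum_\omega(k_\omega-1)\le d-1$. The vectors in \eqref{eq:indep} therefore represent at most $d-1$ Hermite conditions, and so they are independent. Lemma~\ref{lem:indep} applies.
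\QED

\begin{rem}[Hands-off intervals]
For a fixed threshold $0<\eta\le1/2$, the sets $\{|u_r|\le\eta\}$ and $\{u^*=0\}$ differ in measure by at most $\|u_r-u^*\|/\eta$. Under the assumptions of Theorem~\ref{thm:cube}, thresholding $u_r$ thus locates the hands-off intervals up to a set of measure $O(r^{1/3})$. We do not claim this upper bound for $\eta=0$.
\end{rem}

\section{Lower Bounds for $L^1$/$L^2$-Optimal Control}
\label{sec:lower}

We obtain lower bounds from admissible controls that have almost optimal $L^1$ cost but are not bang-off-bang.

\begin{lem}
\label{lem:compare}
Let $x_0$ be normal and $u\in\U$. Put $Q(u)\eq\int_\Omega(|u|-u^2)$. For $0<r\le1$,
\[
 \min\bigl\{2\|u_r-u^*\|,\ J_0(u_r)-V\bigr\}\ \ge\ Q(u)-3G(u)/r .
\]
\end{lem}

{\bf Proof.}
We have $2J_2(u)=V+G(u)-Q(u)$ and
\[
 V+rJ_2(u_r)\le J_1(u_r)+rJ_2(u_r)\le V+G(u)+rJ_2(u).
\]
Hence $\Delta\eq V-2J_2(u_r)$ is at least $Q(u)-3G(u)/r$. On one hand, $\Delta=\int\bigl((u^*)^2-u_r^2\bigr)\le2\|u_r-u^*\|$. On the other hand, $1\ge2|y|-y^2$ for all $y$, so $J_0(u_r)\ge2J_1(u_r)-2J_2(u_r)\ge V+\Delta$.
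\QED

The next lemma produces such controls. We smooth one switch and repair the resulting error at a sequence of less degenerate switches.

\begin{lem}[Chain of switches]
\label{lem:chain}
Let $x_0$ be normal, and let $\kappa=2\ell+1$ with $\ell\ge1$. Suppose that there are subspaces
\[
 \{0\}\ne W_0\subset W_1\subset\dots\subset W_\ell=\R^n,\qquad FW_j\subset W_{j+1}\quad(j<\ell),
\]
such that each $W_j$ is spanned by vectors $h(\omega)$ at switches $\omega$ of order at least $\kappa-2j$. Then $x_0$ is $\kappa$-slow and $T^*(x_0)<T$.
\end{lem}

{\bf Proof.}
Extending a basis from each $W_j$ to the next, we obtain switches $\omega_a=(i_a,t_a)$ and levels $j_a$, for $a=1,\dots,n$, with the following properties. The vectors $h(\omega_a)$ with $j_a\le j$ form a basis of $W_j$, the order of $\omega_a$ is at least $\kappa-2j_a$, and $j_1=0$. Put $W_j=\R^n$ for $j>\ell$.

Let $H$ be the unit step function. Near $\omega_a$, the control $u^*$ is a constant plus $\epsilon_aH(t-t_a)$, with $\epsilon_a=\pm1$. Let $K$ agree with $H$ outside $[-1,1]$, and let either $K=1/2$ or $K=1-H$ on $[-1,1]$. In both cases, $\int(K-H)\,dt=0$.

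Define $u$ from $u^*$ by replacing $H(t-t_1)$ with $K((t-t_1-\theta_1)/w)$, and $H(t-t_a)$ with $H(t-t_a-\theta_a)$ for $a\ge2$. For small $w$ and $\theta$, these changes have disjoint supports and $|u|\le1$. With $\rho_a\eq\epsilon_a\lambda_{i_a}$, the control $u$ is admissible exactly when the vector
\[
 \Phi\eq-\sum_{a=1}^n\rho_a\int_0^{\theta_a}e^{F\tau}h(\omega_a)\,d\tau
 +\rho_1w\int_{-1}^1(K-H)(\tau)\,e^{F(\theta_1+w\tau)}h(\omega_1)\,d\tau
\]
vanishes. Substitute $\theta_a=w^{j_a+1}\xi_a$ and expand the exponentials:
\begin{align*}
 \Phi={}&-\sum_{a=1}^n\sum_{\nu\ge0}\rho_a\,w^{(j_a+1)(\nu+1)}\frac{\xi_a^{\nu+1}}{(\nu+1)!}\,F^\nu h(\omega_a)\\
 &+\rho_1\sum_{\nu\ge1}\frac{w^{\nu+1}}{\nu!}\Bigl(\int_{-1}^1(K-H)(\tau)(\xi_1+\tau)^\nu d\tau\Bigr)F^\nu h(\omega_1).
\end{align*}

Let $\Phi_b$ be the coordinate of $\Phi$ along $h(\omega_b)$. The vector $F^\nu h(\omega_a)$ lies in $W_{j_a+\nu}$, so it contributes to $\Phi_b$ only if $j_a+\nu\ge j_b$. In both sums, it comes with a power of $w$ of at least $j_a+\nu+1$. Hence $\Psi_b\eq w^{-j_b-1}\Phi_b$ is analytic in $(\xi,w)$, also at $w=0$. A term survives at $w=0$ only if $j_a+\nu=j_b$. It follows that
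\[
 \Psi_b(\xi,0)=-\rho_b\xi_b+\bigl(\text{a polynomial in the $\xi_a$ with $j_a<j_b$}\bigr).
\]
This triangular system has a zero, and its Jacobian is invertible. By the implicit function theorem, $\Psi(\xi,w)=0$ has a bounded solution $\xi(w)$ for all small $w$. This gives $u\in\U$.

Near $\omega_a$, the control $u$ takes values between $0$ and $s_{\omega_a}$, so $g=(s_{\omega_a}-\varphi)v$ there. Moreover, $v$ is supported within distance $Cw^{j_a+1}$ of $t_a$. Therefore
\[
 G(u)\le C\sum_aw^{(j_a+1)(\kappa+1-2j_a)}\le Cw^{\kappa+1},
\]
because $(j+1)(\kappa+1-2j)=\kappa+1+2j(\ell-j)$.

For the first choice of $K$, we have $Q(u)=\lambda_{i_1}w/2$. Lemma~\ref{lem:compare} with $w=\varepsilon r^{1/\kappa}$ and a small fixed $\varepsilon$ gives part (a) of Definition~\ref{def:rates}. For the second choice, $u$ takes values in $\{0,\pm1\}$, so $J_0(u)=J_1(u)$. Also, $K$ differs from every translate of $H$ on a set of length at least one, so $\|v\|\ge\lambda_{i_1}w$. This gives part (b).

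Finally, moving the $n$ switches independently shows that $-x_0$ is an interior point of $R_T$. The union of the sets $R_{T'}$ with $T'<T$ is convex and dense in $R_T$, so it contains $-x_0$. Thus $T^*(x_0)<T$.
\QED

Our first application shows that Theorem~\ref{thm:cube} is sharp. It also shows that contacts of high order occur for these plants and cannot be removed by choosing another switching function.

\begin{thm}[Sharpness of the cube root]
\label{thm:sharp}
Let $n\ge6$, and let $(A,b_1)$ be controllable. If $m>1$, assume also that $A$ is nonsingular. Then for every $T>0$ and every odd $k$ with $3\le k\le n/2$, there is a $3$-slow initial state whose switching function is unique and has a switch of order $k$.
\end{thm}

{\bf Proof.}
The functions $q^\top h_1$ form an $n$-dimensional Chebyshev space on some open interval $I\subset(0,T)$. Choose distinct points $t_1,\dots,t_{n-k}$ in $I$. There is a nonzero $\psi=q^\top h_1$ with a zero of multiplicity at least $k$ at $t_1$ and zeros at the other points, since these are $n-1$ conditions. By the Chebyshev property, the multiplicities are exactly $k,1,\dots,1$. Hence $\psi$ changes sign at each of the $n-k$ points.

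Choose $q_0$ such that $q_0^\top h_1-1$ vanishes to order at least $k$ at $t_1$, and put $p=q_0+Nq$. For large $N$, the function $\varphi_1$ has a switch of order exactly $k$ at $t_1$. Also, in each of $n-k$ fixed disjoint neighborhoods of the chosen points, it takes values above $1$ and below $-1$. It therefore has at least $2(n-k)\ge n$ switches in $I$. By the Chebyshev property, the vectors $h$ at these switches span $\R^n$.

The contacts are finite in number, since $\varphi_1$ is not constant and Lemma~\ref{lem:normal} applies if $m>1$. Define $x_0$ by \eqref{eq:x0}, and apply Lemma~\ref{lem:chain} with $W_0=\spn\{h_1(t_1)\}$ and $W_1=\R^n$. Any switching function for $x_0$ equals $s_\omega$ at each jump $\omega$ of $u^*$, by continuity. This determines $p$.
\QED

When Theorem~\ref{thm:cube} also applies, the error at these states is of exact order $r^{1/3}$, whereas the standard estimate gives at best $r^{1/k}$.

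We turn to the exceptional plants. The next result shows that Theorem~\ref{thm:odd} is sharp for each $n\ge3$.

\begin{thm}[Worst plant of order $n$]
\label{thm:multi}
For every $n\ge3$ and $T>0$, there is a plant of order $n$ with $n$ inputs, with $A$ and $B$ nonsingular, that has a $\kappa_n$-slow initial state.
\end{thm}

{\bf Proof.}
Write $\kappa=\kappa_n=2\ell+1$ and $t_0=T/2$. Let $f_0,\dots,f_{n-1}$ be the standard basis of $\R^n$, and let $Ff_\nu=f_{\nu+1}$, with indices modulo $n$. Take $p=f_0$ if $n$ is odd, and $p=f_0+f_{n-1}$ if $n$ is even. In both cases,
\begin{equation}
 p^\top f_0=p^\top f_\kappa=1,\qquad p^\top f_\nu=0\quad(0<\nu<\kappa).
 \label{eq:shift}
\end{equation}
Choose the inputs so that $h_1(t_0),\dots,h_n(t_0)$ are the vectors
\[
 f_0;\qquad f_0+f_{2j}\ \text{ and }\ f_0+f_{2j-1}+f_{2j}\quad(1\le j\le\ell);
\]
and, if $n$ is even, the vector $f_{n-1}$. These form a basis, so $B$ is nonsingular.

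We have $\varphi_i^{(\nu)}(t_0)=p^\top F^\nu h_i(t_0)$. By \eqref{eq:shift}, every input has a contact at $t_0$. Its order is $\kappa$ for the first input and $\kappa-2j$ for the two inputs with index $j$. For the additional input, the order is one, because $p^\top Ff_{n-1}=1$.

Define $x_0$ by \eqref{eq:x0}. It is normal by Lemma~\ref{lem:normal}. Lemma~\ref{lem:chain} applies with $W_j=\spn\{f_0,\dots,f_{2j}\}$ for $j<\ell$ and $W_\ell=\R^n$.
\QED

With one input, the inclusion $FW_j\subset W_{j+1}$ requires the derivative of $h$ at one time to be a combination of its values at other times. We arrange this by taking the eigenvalues of $F$ from the spectrum of a delay equation.

\begin{thm}[Slow single-input plants]
\label{thm:single}
For every odd $\kappa\ge3$, there is a controllable and asymptotically stable single-input plant of order $n=\kappa^2+\kappa+2$ that has a $\kappa$-slow initial state for every sufficiently large $T$.
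\end{thm}

{\bf Proof.}
\emph{Step 1: the plant.}
Consider the equation
\begin{equation}
 z=e^{(\kappa+1)z}-e^{\kappa z}.
 \label{eq:char}
\end{equation}
It has infinitely many roots. Otherwise, by Hadamard's factorization theorem, the difference of its two sides would be a polynomial times a single exponential. This is impossible, since distinct exponentials are linearly independent over the polynomials.

The right side of \eqref{eq:char} is bounded on each half-plane $\operatorname{Re}z\le C$, so each such half-plane contains finitely many roots. Large real numbers are not roots. Since $n$ is even, we can therefore choose $n/2$ nonreal roots with distinct positive real parts.

Let $F$ be a real matrix whose eigenvalues are these roots and their conjugates, and let $(F,\beta_1)$ be controllable. Then $A=-F$ is asymptotically stable, and \eqref{eq:char} gives
\begin{equation}
 h'(t)=Fh(t)=h(t+\kappa+1)-h(t+\kappa).
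 \label{eq:delay}
\end{equation}
A root $z$ of \eqref{eq:char} is determined by $e^z$, so $e^F$ has distinct eigenvalues. Hence $h(1),\dots,h(n)$ is a basis, and we may prescribe $\varphi(1),\dots,\varphi(n)$ freely.

\emph{Step 2: the degenerate switches.}
For integers $0\le y\le j\le\kappa$, the times $t_{j,y}\eq1+\kappa j+y$ are distinct elements of $\{1,\dots,n\}$. Choose $p$ so that
\[
 \varphi(t_{j,y})=1+\binom{y}{2j-\kappa},
\]
where a binomial coefficient with negative lower index is zero.

Write $\kappa=2\ell+1$, and let $j\le\ell$. Then $\varphi(t_{j,y})=1$. For $1\le\nu\le\kappa-2j$, applying \eqref{eq:delay} $\nu$ times gives
\[
 \varphi^{(\nu)}(t_{j,y})=\sum_{a=0}^\nu(-1)^{\nu-a}\binom\nu a\varphi(t_{j+\nu,\,y+a})=\binom{y}{2j+\nu-\kappa}.
\]
Here $y+a\le j+\nu\le\kappa$, so only prescribed values occur, and each of the $\nu$ differences in $y$ reduces the lower index by one. The result is $0$ for $\nu<\kappa-2j$ and $1$ for $\nu=\kappa-2j$. Thus, for $T>n$, the point $t_{j,y}$ is a switch of order $\kappa-2j$.

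Put $W_j=\spn\{h(t_{j',y}):0\le y\le j'\le j\}$ for $j<\ell$, and $W_\ell=\R^n$. By \eqref{eq:delay}, $Fh(t_{j,y})=h(t_{j+1,y+1})-h(t_{j+1,y})$. Hence $FW_j\subset W_{j+1}$.

\emph{Step 3: the switches span $\R^n$.}
By the choice of the eigenvalues, every nonzero $\psi=q^\top h$ has the form
\[
 \psi(t)=e^{\alpha t}f(t),\qquad f(t)=\rho\cos(\gamma t+\theta)+o(1)\quad(t\to\infty),
\]
with $\alpha,\gamma,\rho>0$, where the derivative of the error term also tends to zero. For large $t$, the derivative $f'$ is bounded and $f^2+f'^2$ is bounded away from zero. By Rolle's theorem, the large zeros of $\psi$ are therefore separated by a positive constant.

The function $\varphi$ also has this form. Fix a small $\eta>0$, and let $t$ be a sufficiently large zero of its cosine. Then $\varphi(t-\eta)$ and $\varphi(t+\eta)$ have opposite signs and modulus greater than one. So $\varphi$ crosses both $1$ and $-1$ between these times. Hence $\varphi$ has pairs of distinct switches that are arbitrarily late and arbitrarily close together, and no nonzero $\psi$ can vanish at all of them.

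It follows that the vectors $h$ at finitely many switches span $\R^n$. Let $T$ exceed these times and $n$. Since $\varphi$ is not constant, \eqref{eq:x0} defines a normal state, and Lemma~\ref{lem:chain} applies.
\QED

Our last result shows that, for $n>3$, the constant in Theorem~\ref{thm:cube} cannot in general be independent of the initial state.

\begin{prop}[No uniform cube-root rate]
\label{prop:uniform}
Let $m=1$, let $A$ be nonsingular, and let $(A,b_1)$ be controllable. For every $T>0$, there is $c>0$ such that, for each small $r$, some normal initial state satisfies $\|u_r-u^*\|\ge cr^{1/n}$.
\end{prop}

{\bf Proof.}
Put $t_0=T/2$. For small $w>0$, define $\varphi_w=p_w^\top h$ by $\varphi_w(t_0+aw)=1$ for $a=1,\dots,n$. Written with divided differences, this linear system tends as $w\to0$ to the nonsingular system $\varphi_0(t_0)=1$, $\varphi_0^{(\nu)}(t_0)=0$ for $0<\nu<n$. Hence $p_w$ converges. Since $A$ is nonsingular, $\varphi_0$ is not constant, so $\gamma\eq\varphi_0^{(n)}(t_0)/n!$ is nonzero. Newton's interpolation formula gives
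\begin{equation}
 \varphi_w(t_0+w\tau)-1=w^n\bigl(\gamma+o(1)\bigr)\prod_{a=1}^n(\tau-a),
 \label{eq:cluster}
\end{equation}
uniformly for bounded $\tau$. Thus the $n$ points $t_0+aw$ are simple switches. Define $x_0$ from $\varphi_w$ by \eqref{eq:x0}.

Move the $a$-th of these switches by $w\xi_a$, and set the control to $1/2$ within distance $\varepsilon w$ of the first moved switch. In the basis $w^\nu F^\nu h(t_0)/\nu!$, $0\le\nu<n$, the coordinates of $h(t_0+w\tau)$ are analytic in $(\tau,w)$ and equal $(1,\tau,\dots,\tau^{n-1})$ at $w=0$. In this basis, the change in $\int hu$ divided by $w$ is analytic in $(\xi,\varepsilon,w)$ and vanishes at the origin. Its Jacobian in $\xi$ there is a Vandermonde matrix, up to nonzero column factors.

By the implicit function theorem, we obtain $u\in\U$ for a small fixed $\varepsilon>0$ and all small $w$. We have $Q(u)=\lambda_1\varepsilon w/2$, and \eqref{eq:cluster} gives $G(u)\le Cw^{n+1}$. Now apply Lemma~\ref{lem:compare} with $w$ equal to a small constant times $r^{1/n}$.
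\QED

\section{Examples}
\label{sec:examples}

We first take the fourth-order plant used for the simulations in \cite{NQN13}. It is controllable and has poles $0$, $0$ and $\pm\sqrt{-1}$. Its switching functions are
\[
 \varphi(t)=a_0+a_1t+\rho\cos(t-\theta).
\]
A contact of order at least three forces $|a_1|=|\rho|\ne0$, and then $\varphi$ is strictly monotone. In that case, the control $\dez(\varphi)$ is also generated by an affine switching function, whose contacts, if any, are simple. Hence every normal state has a switching function with no contact of odd order above one. By Theorem~\ref{thm:odd},
\[
 \|u_r-u^*\|=O(r)
\]
for every horizon and every normal initial state. This includes the states with contacts of order two, for which the standard estimate gives only $O(r^{1/2})$.

We next take a chain of six integrators with $T=4$. The functions $p^\top h$ are the polynomials of degree at most five. With $\tau=t-2$, let
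\[
 \varphi=1+16\tau^3(\tau^2-1),
\]
and define $x_0$ by \eqref{eq:x0}. The function $\varphi$ crosses $1$ at $\tau=-1,0,1$, with order three at $\tau=0$. It is less than $-1$ at $\tau=-2$ and at $\tau=3/4$. It therefore crosses $-1$ in each of the intervals $(-2,-1)$, $(0,3/4)$ and $(3/4,1)$. The vectors $h$ at these six switches span $\R^6$. Theorem~\ref{thm:cube}(ii) and Lemma~\ref{lem:chain} give, for small $r$,
\[
 cr^{1/3}\le\|u_r-u^*\|\le Cr^{1/3},\qquad J_0(u_r)\ge V+cr^{1/3}.
\]
Among small weights, keeping the loss of hands-off time below $\varepsilon$ thus requires $r=O(\varepsilon^3)$.

\section{Conclusion}
\label{sec:conclusion}

For normal problems with linear time-invariant plants, we have given sharp quantitative forms of the equivalence theorem and the limiting property of \cite{NQN13}. For almost every plant of order $n\ge6$, the worst convergence exponent over normal initial states is exactly $1/3$. Over all plants of order $n\ge3$, with any number of inputs, it is exactly $1/\kappa_n$.

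Two questions remain open. For single-input plants of the orders in Theorem~\ref{thm:single}, our bounds place the worst exponent between $1/n$ and about $1/\sqrt n$. Also, for the exact support $J_0(u_r)$ we have proved only lower bounds. A matching upper bound would have to control pulses of very small amplitude.

\end{document}
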